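\documentclass[letter,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\Log}{Log}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calI}{\mathcal{I}}
\let\leq\leqslant
\let\geq\geqslant

\title{\LARGE\bf Global finite-time attitude synchronization\\ with the componentwise signum protocol}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $n$ rigid bodies on a fixed connected undirected graph. The angular velocity of each body is the sum of the componentwise signs of its axis-angle differences with its neighbors. This protocol is known to synchronize in finite time when the squared initial rotation angles sum to less than $\pi^2$. We remove that restriction without changing the protocol. From every unsynchronized initial condition, the bodies come to rest at a common attitude within time $\pi n(6+\ln n)/\kappa$, where $\kappa$ is the edge connectivity. As a worst case over graphs, the bound is optimal up to the logarithmic factor. It holds for all limits of sampled implementations, and for all Filippov solutions that spend zero time at rotations by $\pi$. A two-agent example shows that it fails for unrestricted Filippov solutions on an open set of initial conditions.
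\end{abstract}

\section{Introduction}

Spacecraft formations, camera networks and cooperating manipulators often have to agree on an orientation. The topology of $SO(3)$ makes this harder than consensus in a vector space: even for one body, continuous state feedback cannot stabilize an attitude globally \cite{Bhat}.

Asymptotic synchronization has been obtained in several ways. Thunberg et al.\ \cite{Thunberg} proved an almost global result in axis-angle coordinates. Global results are available through quaternion lifts on directed graphs \cite{Zhang} and through hybrid feedback on trees \cite{Mayhew,Boughellaba}. For finite-time synchronization, there are continuous almost global designs \cite{Maadani} and hybrid global designs \cite{Gui,Huang}. A recent intrinsic signum protocol \cite{Wang} reaches agreement in finite time on trees, inside a convex ball. All these controllers use real-valued attitude information.

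Binary protocols, which come from scalar consensus \cite{Cortes,Chen}, use only signs. Wei, Zhang, Adaldo, Hu and Johansson \cite{Wei17} applied this idea to attitudes. They proposed the law
\begin{equation}\label{e:protocol}
\omega_i=\sum_{j\in N_i}\sign(x_j-x_i),
\end{equation}
where $x_i$ is the axis-angle vector of body $i$, and proved finite-time synchronization under the condition
\begin{equation}\label{e:old}
\sum_{i=1}^n\|x_i(0)\|^2<\pi^2 .
\end{equation}
The root mean square of the initial angles must therefore be below $\pi/\sqrt n$. They observed numerically that an angle can otherwise pass through $\pi$, and left arbitrary initial angles below $\pi$ as an open problem. The result for \eqref{e:protocol} is still local in the journal version \cite{Wei18}. Almost global convergence is obtained there with another controller, which uses real-valued directions and, for $n>2$, one distinguished agent.

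In this paper we show that \eqref{e:protocol} itself converges globally on every fixed connected undirected graph, and we bound the settling time independently of the initial attitudes. The only initial conditions left out are already synchronized: those where all agents share one rotation by $\pi$. We allow every sliding motion of the signum function, and either choice of logarithm at a rotation by $\pi$, but we do not average the controls belonging to different logarithms. Such solutions always exist and include all limits of sampled implementations. If the averaging is allowed, the problem of \cite{Wei17} has a negative answer. As in \cite{Wei17,Wei18}, the model is kinematic and uses a common frame; the torque inputs or relative measurements of several works above are not treated.

The two Lyapunov functions below are those of \cite{Wei17}. What is new is that the first keeps decreasing when agents cross the angle $\pi$, that its decrease forces the network into a region where the second applies, and that the time this takes is bounded uniformly. The sampling construction follows \cite{CLSS,Rifford}, and the use of an energy inequality to solve a nonconvex inclusion is in the spirit of \cite{BCC}.

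Section \ref{s:prelim} collects facts on rotations and graphs. Section \ref{s:model} defines the closed loop and constructs its solutions. The main theorem is proved in Section \ref{s:main}. Section \ref{s:examples} gives two examples that show its limits, and Section \ref{s:conclusion} concludes.

\textbf{Notation}. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|_1$ for the $\ell_1$-norm. For $x\in\R^3$, the matrix $\hat x$ is defined by $\hat xz=x\times z$. We put $e_1=(1,0,0)^\top$ and $\mathbf 1=(1,1,1)^\top$. The function $\sign$ acts on each component, with $\sign(0)=0$. Its set-valued version is
\[
\Sign(z)=\{s\in[-1,1]^3 : s^\top z=\|z\|_1\}.
\]

\section{Preliminaries}\label{s:prelim}

The angle $\theta(Q)\in[0,\pi]$ of $Q\in SO(3)$ is its Riemannian distance from $I$. We call $Q$ a \emph{half-turn} if $\theta(Q)=\pi$. The set of logarithms
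\[
\Log Q=\{x\in\R^3 : \|x\|\leq\pi,\ e^{\hat x}=Q\}
\]
consists of two opposite vectors at a half-turn, and of one vector otherwise. Its elements have norm $\theta(Q)$, and the graph of $\Log$ is compact. For all $x,y\in\R^3$ we have $\theta(e^{\hat x})\leq\|x\|$ and
\begin{equation}\label{e:lip}
\|e^{\hat x}-e^{\hat y}\|
=\Big\|\int_0^1e^{u\hat x}(\hat x-\hat y)e^{(1-u)\hat y}du\Big\|
\leq\|x-y\|.
\end{equation}

The map $x\mapsto Q=e^{\hat x}$ is a local diffeomorphism on $\|x\|<2\pi$. It turns $\dot Q=Q\hat\omega$ into $\dot x=L_x\omega$, where \cite{Schaub}
\[
L_x=\lambda I+(1-\lambda)\frac{xx^\top}{\|x\|^2}+\frac{\hat x}{2},
\qquad \lambda=\frac{\|x\|}{2}\cot\frac{\|x\|}{2},
\]
and $L_0=I$. In particular $x^\top L_x=x^\top$. As a power series in $\|x\|^2$, $\lambda$ has constant term $1$ and all other coefficients negative. It is thus concave in $\|x\|^2$, and it vanishes at $\|x\|=\pi$. Hence $1-\|x\|^2/\pi^2\leq\lambda\leq1$ for $\|x\|\leq\pi$, which gives
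\begin{equation}\label{e:coercive}
z^\top L_xz\geq\Big(1-\frac{\|x\|^2}{\pi^2}\Big)\|z\|^2,
\qquad \|x\|\leq\pi .
\end{equation}

The first lemma differentiates the angle along curves that may meet half-turns.

\begin{lemma}\label{l:angle}
(i) Let $Q(t)$ be Lipschitz with $\dot Q=Q\hat\omega$. For almost every $t$,
\[
\frac{d}{dt}\,\theta(Q)^2=2x^\top\omega
\quad\text{for every }x\in\Log Q(t).
\]
In particular, $x^\top\omega=0$ at almost every time at which $Q$ is a half-turn.

(ii) There is $K>0$ such that, for $\|x\|\leq\pi$ and $\|z\|\leq1/K$,
\[
\theta(e^{\hat x}e^{\hat z})^2\leq\|x\|^2+2x^\top z+K\|z\|^2 .
\]
\end{lemma}

\begin{proof}
(i) Fix an interior time $t$ at which $Q$ and $\theta(Q)^2$ are differentiable, and let $x\in\Log Q(t)$. Near $t$, write $Q=e^{\hat y}$ with $y$ continuous and $y(t)=x$. The function $\|y\|^2-\theta(Q)^2$ is nonnegative and vanishes at $t$, so its derivative at $t$ is zero. The derivative of $\|y\|^2$ at $t$ is $2x^\top L_x\omega=2x^\top\omega$. At a half-turn this applies to both $x$ and $-x$.

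(ii) Let $K$ bound $\|L_y\|$ on $\|y\|\leq\pi+1$. The solution of $dy/du=L_yz$, $y(0)=x$, satisfies $\|y(u)-x\|\leq Ku\|z\|$ on $[0,1]$, and $e^{\hat y(1)}=e^{\hat x}e^{\hat z}$. Now integrate
\[
\frac{d}{du}\|y\|^2=2y^\top z\leq2x^\top z+2Ku\|z\|^2 . \qedhere
\]
\end{proof}

Throughout, $\calG=(\calI,\calE)$ is a fixed connected undirected graph on $\calI=\{1,\dots,n\}$, $n\geq2$, with neighbor sets $N_i$. Its \emph{edge connectivity} $\kappa\geq1$ is the least number of edges between a nonempty proper subset of $\calI$ and its complement. For $x=(x_1,\dots,x_n)\in\R^{3n}$ let
\[
W(x)=\sum_{\{i,j\}\in\calE}\|x_i-x_j\|_1 .
\]
The subdifferential $\partial W(x)$ consists of the vectors $\xi$ of the form
\begin{equation}\label{e:subdiff}
\xi_i=\sum_{j\in N_i}s_{ij},\qquad s_{ij}=-s_{ji}\in\Sign(x_i-x_j).
\end{equation}
It is contained in the compact convex set $Z=\partial W(0)$. Every $\xi\in Z$ satisfies $\sum_i\xi_i=0$ and $\xi^\top y=\sum_{\{i,j\}\in\calE}s_{ij}^\top(y_i-y_j)$. Therefore, for $\xi\in Z$,
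\begin{equation}\label{e:dual}
\xi^\top y\leq W(y),\ \text{ with equality iff }\xi\in\partial W(y).
\end{equation}

\begin{lemma}\label{l:graph}
For all $i,j\in\calI$ we have $\|x_i-x_j\|\leq W(x)/\kappa$. If $W(x)>0$ and $\xi\in\partial W(x)$, then $\|\xi\|^2\geq4\kappa^2/n$.
\end{lemma}

\begin{proof}
Take the smallest coordinate box containing all $x_i$. Let $c$ be its center and $\rho\in\R^3$ its vector of side lengths. In coordinate $k$, every level strictly between the two extremes is straddled by at least $\kappa$ edges. Integrating over the levels and summing over $k$ gives $\kappa\|\rho\|_1\leq W(x)$, which proves the first claim. Next, $\|x_i-c\|\leq W(x)/(2\kappa)$, so
\[
W(x)=\sum_i\xi_i^\top(x_i-c)\leq\|\xi\|\,\frac{\sqrt n\,W(x)}{2\kappa}. \qedhere
\]
\end{proof}

\section{Basic model}\label{s:model}

The attitudes $R=(R_1,\dots,R_n)\in SO(3)^n$ obey
\begin{equation}\label{e:plant}
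\dot R_i=R_i\hat\omega_i ,
\end{equation}
and $\omega_i$ is given by \eqref{e:protocol} with $x_i\in\Log R_i$. We write $\Log R=\prod_i\Log R_i$ and $\theta_i=\theta(R_i)$. The value of \eqref{e:protocol} always lies in $-\partial W(x)$, and equals $-\nabla W(x)$ for almost every $x$. The Filippov map of the gradient of a Lipschitz function is its generalized gradient \cite{Paden}. Thus, away from half-turns, the Filippov inclusion of the closed loop is
\begin{equation}\label{e:chart}
\dot x_i=L_{x_i}\omega_i,\qquad -\omega\in\partial W(x).
\end{equation}
This is the system of \cite{Wei17}. We extend it to $SO(3)^n$ by letting an agent at a half-turn use either of its logarithms.

\begin{definition}\label{d:solution}
A \emph{solution} is a locally absolutely continuous curve $R:[0,\infty)\to SO(3)^n$ whose velocity in \eqref{e:plant} satisfies, for almost every $t$,
\[
-\omega(t)\in\partial W(x)\quad\text{for some }x\in\Log R(t).
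\]
Such an $x$ is called \emph{active} at time $t$. The \emph{settling time} $T\in[0,\infty]$ is the infimum of the times after which all $R_i$ equal one constant rotation.
\end{definition}

No regularity is asked of the choice of $x$, and half-turns may be visited infinitely often. Every Filippov solution on $SO(3)^n$ that meets half-turns only on a null set of times is a solution in this sense. Solutions are Lipschitz because $Z$ is bounded. They need not be unique.

Define
\[
V(R)=\frac12\sum_{i=1}^n\theta_i^2,\qquad
w(R)=\min_{x\in\Log R}W(x).
\]
The function $V$ is Lipschitz. The function $w$ is lower semicontinuous, since $\Log$ has compact graph, and it vanishes exactly when $R_1=\dots=R_n$. Solutions can be recognized from these two functions.

\begin{lemma}\label{l:energy}
Let $R$ be a Lipschitz curve satisfying \eqref{e:plant} with $-\omega\in Z$ a.e. Then $R$ is a solution if and only if $\dot V\leq-w(R)$ a.e. In that case, for almost every $t$ and every active $x$,
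\begin{equation}\label{e:energy}
\dot V=-W(x)=-w(R).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{l:angle}(i) and \eqref{e:dual}, for almost every $t$ and every $y\in\Log R(t)$,
\[
-\dot V=-\omega^\top y\leq W(y),
\]
with equality exactly when $y$ is active. So $-\dot V\leq w(R)$, with equality exactly when an active $y$ exists.
\end{proof}

A \emph{sampled trajectory} of step at most $h$ is obtained as follows. Take times $0=t_0<t_1<\cdots\to\infty$ with $h_k=t_{k+1}-t_k\leq h$. At $t_k$, evaluate \eqref{e:protocol} at any element of $\Log R(t_k)$, and hold this control until $t_{k+1}$.

\begin{proposition}\label{p:existence}
Every sequence of sampled trajectories with $h\to0$ has a locally uniformly convergent subsequence, and every such limit is a solution. In particular, a solution exists from every point of $SO(3)^n$.
\end{proposition}

\begin{proof}
The controls $\omega^h$ take values in $-Z$, so the trajectories $R^h$ are uniformly Lipschitz. Along a subsequence, $R^h\to R$ locally uniformly and $\omega^h\to\omega$ weakly-$*$ in $L^\infty$. The limit satisfies the integral form of \eqref{e:plant}, and $-\omega\in Z$ a.e.\ by convexity.

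For small $h$, Lemma \ref{l:angle}(ii) and \eqref{e:dual} give
\[
V(R^h(t_{k+1}))-V(R^h(t_k))\leq-h_k\,w(R^h(t_k))+Ch_k^2,
\]
where $C$ depends only on $\calG$. Let $\tilde R^h(t)$ be the state at the last sampling time up to $t$. Summing, we get for fixed $a<b$
\[
V(R^h(b))-V(R^h(a))\leq-\int_a^bw(\tilde R^h)\,dt+O(h).
\]
Since $\tilde R^h\to R$ and $w\geq0$ is lower semicontinuous, Fatou's lemma yields $V(R(b))-V(R(a))\leq-\int_a^bw(R)\,dt$. Lemma \ref{l:energy} now applies.
\end{proof}

\section{Controller analysis: arbitrary initial rotations}\label{s:main}

Fix a solution. We measure the distance from half-turns and the disagreement by
\[
\delta_i=1-\frac{\theta_i^2}{\pi^2},\qquad
\delta=\frac1n\sum_{i=1}^n\delta_i,\qquad
v=\frac{2\,w(R)}{\pi\kappa}.
\]
All quantities will be viewed as functions of the scaled time $\tau=\kappa t/(\pi n)$. A prime denotes $d/d\tau$, while a dot still denotes $d/dt$. Since $\delta=1-2V/(n\pi^2)$, equation \eqref{e:energy} reads
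\begin{equation}\label{e:delta}
\delta'=v\quad\text{a.e.},\qquad 0\leq\delta\leq1 .
\end{equation}
Lemma \ref{l:graph} gives $|\delta_i-\delta_j|\leq2|\theta_i-\theta_j|/\pi\leq v$, so at all times
\begin{equation}\label{e:margin}
\delta_i\geq\delta-v,\qquad i\in\calI .
\end{equation}

Suppose that on some interval a Lipschitz curve $x(t)\in\Log R(t)$ satisfies \eqref{e:chart}. For almost every $t$, the function $W(x(\cdot))+\omega(t)^\top x(\cdot)$ is nonnegative and vanishes at $t$, by \eqref{e:dual}. Differentiating at $t$ and using \eqref{e:coercive}, we obtain
\begin{equation}\label{e:Wdot}
\frac{d}{dt}W(x)=-\sum_i\omega_i^\top L_{x_i}\omega_i
\leq-\sum_i\delta_i\|\omega_i\|^2\quad\text{a.e.}
\end{equation}
This does not make $v$ monotone, because $W$ can jump up when an agent changes logarithm. The next lemma identifies a region in which such changes have stopped.

\begin{lemma}\label{l:capture}
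If $v(\tau_1)<\delta(\tau_1)$, then no agent is at a half-turn for $\tau\geq\tau_1$, and all $R_i$ equal one constant rotation for $\tau\geq\tau_1+\frac12$.
\end{lemma}

\begin{proof}
Put $g=\delta-v$. By \eqref{e:margin}, all $\delta_i(\tau_1)$ are positive. Let $[\tau_1,\tau_2)$ be the maximal interval on which they stay positive. There the logarithms are unique and satisfy \eqref{e:chart}. Hence $v$ is nonincreasing by \eqref{e:Wdot}, and $g$ is nondecreasing. Thus $\delta_i\geq g(\tau_1)>0$ on this interval, and $\tau_2=\infty$ by continuity.

Let $v_1=v(\tau_1)$. As long as $v>0$, Lemma \ref{l:graph}, \eqref{e:margin} and \eqref{e:Wdot} give $\dot W\leq-4\kappa^2g/n$, that is, $v'\leq-8g$. Then
\[
g'\geq v+8g\geq\delta\geq v_1 .
\]
It follows that $g\geq v_1(\tau-\tau_1)$ and
\[
v\leq v_1\big(1-4(\tau-\tau_1)^2\big).
\]
So $v=0$ for $\tau\geq\tau_1+\frac12$. From then on the attitudes coincide, hence the $\omega_i$ coincide a.e. They sum to zero, so they vanish.
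\end{proof}

Outside this region $\delta'\geq\delta$, so the region is reached by time $\ln(1/\delta(0))$. This estimate degenerates when all agents start near half-turns. The following lemma handles that case. Its proof shows that a tight group near a half-turn cannot have been split between opposite logarithms at earlier times.

\begin{lemma}\label{l:halfturn}
Let $\varepsilon=1/30$ and $\tau_1>0$. If $\delta(\tau_1)\leq v(\tau_1)\leq\varepsilon/n$, then $\delta(\tau_1)\geq\tau_1v(\tau_1)$.
\end{lemma}

\begin{proof}
We work on $[0,\tau_1]$. There $\delta_i\leq n\delta\leq\varepsilon$, so $\theta_i^2\geq(1-\varepsilon)\pi^2$, and in particular $\theta_i\geq2\pi/3$.

\emph{Step 1: all rotation axes stay near one line.}
Let $y\in\Log R(\tau_1)$ minimize $W$, and put $a=y_1/\|y_1\|$. By Lemma \ref{l:graph}, $\|y_i-y_1\|\leq\pi\varepsilon/(2n)$, so $a^\top y_i>0$ for all $i$. Consider
\[
F=\sum_i(1-a^\top R_ia)=\frac12\sum_i\|R_ia-a\|^2 .
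\]
Since $R_1(\tau_1)a=a$, inequality \eqref{e:lip} gives $F(\tau_1)\leq\pi^2\varepsilon^2/(8n)\leq\varepsilon^2$. At almost every time, take an active $x$ and write $-\omega$ in the form \eqref{e:subdiff}. Then
\[
\dot F=\sum_{\{i,j\}\in\calE}a^\top(R_i-R_j)\hat s_{ij}\,a .
\]
By \eqref{e:lip}, \eqref{e:energy} and $\|s_{ij}\|\leq\sqrt3$, we have $|\dot F|\leq\sqrt3\,W(x)=-\sqrt3\,\dot V$. The total decrease of $V$ on $[0,\tau_1]$ is at most $n\pi^2\delta(\tau_1)/2\leq\pi^2\varepsilon/2$. Hence, on the whole interval,
\[
F\leq\varepsilon^2+\frac{\sqrt3\,\pi^2}{2}\,\varepsilon\leq9\varepsilon=\frac3{10}.
\]
Let $\phi_i\in[0,\pi/2]$ be the angle between the axis of $R_i$ and the line $\R a$. Rodrigues' formula gives $1-a^\top R_ia=(1-\cos\theta_i)\sin^2\phi_i$. As $1-\cos\theta_i\geq3/2$, we get $\sin^2\phi_i\leq1/5$. In particular, $|a^\top x_i|$ is bounded away from zero for all $x_i\in\Log R_i$.

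Suppose that $a^\top x_i<0<a^\top x_j$. The angle between $-x_i$ and $x_j$ is at most $\phi_i+\phi_j$, whose cosine is at least $3/5$. Thus $-x_i^\top x_j\geq\frac35(1-\varepsilon)\pi^2>\pi^2/2$, and
\[
\|x_i-x_j\|^2-3\|x_i+x_j\|^2=-8x_i^\top x_j-2\theta_i^2-2\theta_j^2>0 .
\]
Every $s_{ij}\in\Sign(x_i-x_j)$ therefore satisfies
\begin{equation}\label{e:cross}
\begin{aligned}
2x_i^\top s_{ij}&=\|x_i-x_j\|_1+(x_i+x_j)^\top s_{ij}\\
&\geq\|x_i-x_j\|-\sqrt3\,\|x_i+x_j\|>0 .
\end{aligned}
\end{equation}

\emph{Step 2: a monotone quantity on the negative side.}
Put $\mu_i=\delta_i$ if $\theta_i<\pi$ and the logarithm of $R_i$ satisfies $a^\top x_i<0$. Put $\mu_i=0$ otherwise. The sign of $a^\top x_i$ is constant on each component of the set of times where $\delta_i>0$. So $\mu_i$ is obtained from $\delta_i$ by replacing it with zero on some of these components, and it is Lipschitz.

For an active $x$, let $A=\{i: a^\top x_i<0\}$. Then, almost everywhere,
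\begin{equation}\label{e:mu}
\begin{aligned}
\frac{\pi^2}{2}\sum_{i\in\calI}\dot\mu_i&=-\sum_{i\in A}x_i^\top\omega_i\\
&=\sum_{\substack{\{i,j\}\in\calE\\ i,j\in A}}\!\|x_i-x_j\|_1
+\sum_{\substack{i\in A\\ j\in N_i\setminus A}}\!x_i^\top s_{ij}.
\end{aligned}
\end{equation}
For agents with $\theta_i<\pi$, the first equality is Lemma \ref{l:angle}(i). An agent at a half-turn contributes zero to both sides a.e., because $\mu_i$ is at its minimum and $x_i^\top\omega_i=0$ by the same lemma.

By \eqref{e:cross} and \eqref{e:mu}, $\sum_i\mu_i$ is nondecreasing. It is nonnegative, and it vanishes at $\tau_1$ since $a^\top y_i>0$. Hence it vanishes on $[0,\tau_1]$, and both sums on the right of \eqref{e:mu} are zero a.e. Since \eqref{e:cross} is strict and $\calG$ is connected, at almost every time either $A$ is empty, or $A=\calI$ and $W(x)=0$.

\emph{Step 3: one continuous logarithm is active.}
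As all $\mu_i$ vanish, each $R_i$ has at every time exactly one logarithm $x_i^+$ with $a^\top x_i^+>0$. The curve $x^+$ is continuous, because $\Log$ has compact graph and $a^\top x_i^+$ is bounded away from zero. As a continuous lift through a local diffeomorphism, it is Lipschitz and satisfies $\dot x_i^+=L_{x_i^+}\omega_i$.

If $A$ is empty, then $x^+=x$. If $A=\calI$ and $W(x)=0$, then $x^+=-x$ and $\partial W(x^+)=Z$. So $x^+$ is active a.e., and $W(x^+)$ is nonincreasing by \eqref{e:Wdot}. Moreover, $W(x^+)=w(R)$ a.e.\ by \eqref{e:energy}, and also at $\tau_1$, where $x^+=y$. Therefore $v\geq v(\tau_1)$ a.e.\ on $[0,\tau_1]$. Integrating \eqref{e:delta} finishes the proof.
\end{proof}

We can now state the main result. Put
\[
\delta_0=1-\frac{1}{n\pi^2}\sum_{i=1}^n\theta(R_i(0))^2,
\]
and read $\ln(1/\delta_0)$ as $\infty$ when $\delta_0=0$.

\begin{theorem}\label{th:main}
Let $\calG$ be a fixed connected undirected graph with $n\geq2$ nodes and edge connectivity $\kappa$. Let $R(0)\in SO(3)^n$ be arbitrary, except that the agents do not all start at the same half-turn. Then every solution of \eqref{e:protocol}, \eqref{e:plant} in the sense of Definition \ref{d:solution} comes to rest at a common attitude, with settling time
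\begin{equation}\label{e:bound}
T\leq\frac{\pi n}{\kappa}\,
\min\Big\{6+\ln n,\ \frac12+\ln\frac1{\delta_0}\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\tau_c=\inf\{\tau\geq0: v(\tau)<\delta(\tau)\}\in[0,\infty]$. By Lemma \ref{l:capture},
\[
T\leq\frac{\pi n}{\kappa}\Big(\tau_c+\frac12\Big).
\]
On $[0,\tau_c)$ we have $\delta'=v\geq\delta$ a.e.\ and $\delta\leq1$. Hence $\tau_c\leq\ln(1/\delta_0)$, which gives the second bound.

For the first bound, note that $\delta(\tau)>0$ for all $\tau>0$. This is clear if $\delta_0>0$. If $\delta_0=0$, the hypothesis gives $v(0)>0$. By lower semicontinuity, $v$ is then positive near $0$, and \eqref{e:delta} applies.

Now let $1<\tau<\tau_c$, so that $v(\tau)\geq\delta(\tau)>0$. If $v(\tau)\leq\varepsilon/n$, Lemma \ref{l:halfturn} would give $\delta(\tau)\geq\tau v(\tau)>v(\tau)$, a contradiction. Thus $v>\varepsilon/n$ on $(1,\tau_c)$. If $\tau_c>2$, it follows that $\delta(2)\geq\varepsilon/n$ and
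\[
1\geq\delta(\tau)\geq\frac{\varepsilon}{n}\,e^{\tau-2},\qquad 2\leq\tau<\tau_c .
\]
In all cases $\tau_c\leq2+\ln(30n)$. Finally, $\frac52+\ln30<6$.
\end{proof}

\begin{remark}
The excluded initial conditions are already synchronized. They stay at rest under sampling if all agents choose their logarithm by the same rule. If agents choose opposite logarithms they may separate, and the theorem applies from any time at which they differ. We do not claim Lyapunov stability at these points: in Example \ref{ex:lower}, with $\alpha$ near $\pi$, two nearby groups first move apart on $SO(3)$.
\end{remark}

One may also integrate \eqref{e:chart} past the angle $\pi$ and change representative later, in the manner of shadow-set switching \cite{Schaub} and hysteresis \cite{Mayhew}. For that implementation, all Filippov solutions are covered.

\begin{corollary}\label{c:reset}
Fix $r\in(\pi,2\pi)$. Let $x$ follow any solution of \eqref{e:chart}, with $x_i$ reset to $(1-2\pi/r)x_i$ whenever $\|x_i\|=r$; this leaves $R_i$ unchanged. Assume that $\|x_i(0)\|<r$ for all $i$ and that $d_0=1-\|x(0)\|^2/(n\pi^2)>0$. Then there are finitely many resets, and
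\[
T\leq\frac{\pi n}{\kappa}\Big(\frac12+\ln\frac1{d_0}\Big).
\]
In particular, this bound holds for every solution of \eqref{e:chart}, with no resets, if $\sum_i\|x_i(0)\|^2<\min\{n,4\}\,\pi^2$.
\end{corollary}

\begin{proof}
Use the stored vector to define $\delta=1-\|x\|^2/(n\pi^2)$ and $v=2W(x)/(\pi\kappa)$. Between resets, $x_i^\top L_{x_i}=x_i^\top$ gives $\delta'=v$. Each reset lowers $\|x\|^2$ by $4\pi(r-\pi)$, so resets are finite in number and increase $\delta$. As before, $\tau_c\leq\ln(1/d_0)$.

At a time when $v<\delta$, some $j$ has $\|x_j\|\leq\pi\sqrt{1-\delta}\leq\pi(1-\delta/2)$. By Lemma \ref{l:graph}, $\|x_i\|\leq\|x_j\|+\pi v/2<\pi$ for all $i$. The proof of Lemma \ref{l:capture} then applies unchanged. For the last claim, choose $r>\|x(0)\|$; since $\|x\|$ is nonincreasing, no reset occurs.
\end{proof}

\section{Examples}\label{s:examples}

The first example tests the bound \eqref{e:bound}.

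\begin{example}\label{ex:lower}
Let $n=2m$. Join two complete graphs on $m$ nodes by $k$ disjoint edges, where $1\leq k\leq m-1$. A cut that splits a clique has at least $m-1$ edges, so $\kappa=k$. Start one clique at $\alpha e_1$ and the other at $-\alpha e_1$, with $0<\alpha<\pi$.

Let $i$ be an endpoint of a joining edge in the first clique. Take $s_{ij}=e_1$ on that edge, and $s_{ij}=-e_1/m$ for the $m-k$ nodes $j$ of the clique that are not endpoints. Use the opposite values in the second clique, and zero on all other edges. Then $\omega_i=\mp(k/m)e_1$ throughout the two cliques. Since $L_xe_1=e_1$ for $x\in\R e_1$, the curve $x_i(t)=\pm(\alpha-kt/m)e_1$, stopped at zero, is a solution. Its settling time is
\[
T=\frac{\alpha n}{2\kappa}=\frac{\pi n}{\kappa}\cdot\frac{\sqrt{1-\delta_0}}{2}.
\]
So for each fixed $\delta_0\in(0,1)$ the worst-case order $n/\kappa$ in \eqref{e:bound} is exact. Letting $\alpha\to\pi$ shows that, on these graphs, the uniform bound is within a factor $12+2\ln n$ of the best possible one.
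\end{example}

The second example shows that half-turns are reached from an open set of initial conditions with angles below $\pi$. It also shows that Theorem \ref{th:main} fails on that set if the controls belonging to the two logarithms are averaged.

\begin{example}\label{ex:filippov}
Let $n=2$, and write $p=x_1$, $q=x_2$ and $\eta=q_1-p_1$. Where $|q_2|<p_2$ and $|q_3|<p_3$, system \eqref{e:chart} has $\omega_1=-\omega_2=(\sigma,-1,-1)^\top$. Here $\sigma=\sign\eta$ if $\eta\neq0$, and $\sigma\in[-1,1]$ otherwise. Let $\ell$ be the first row of $L_p+L_q$ and put $\sigma_*=(\ell_2+\ell_3)/\ell_1$. Then
\[
\dot\eta=-\ell_1(\sigma-\sigma_*),\qquad
\frac{d}{dt}\frac{\|p\|^2}{2}=p_1\sigma-p_2-p_3 .
\]
At $p=\pi(\frac45,\frac35,0)^\top$ and $q=\frac{4\pi}5e_1$ we find
\[
\ell=\Big(\frac{41}{25},\frac{12}{25},\frac{3\pi}{10}\Big),\qquad
\sigma_*=\frac{24+15\pi}{82}\in\Big(\frac34,1\Big).
\]
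Rotate $p$ slightly about $e_1$ so that $p_3>0$, and call the resulting pair $P$. On a small closed ball $U\subset\R^6$ about $P$,
\begin{gather*}
p_1,q_1>0,\quad |q_2|<p_2,\quad |q_3|<p_3,\quad \|q\|<\pi,\\
\ell_1>0,\quad 0<\sigma_*<1,\quad p_1\sigma_*>p_2+p_3 .
\end{gather*}

By compactness, there is $c>0$ such that the following holds for solutions of \eqref{e:chart} with $\eta(0)>0$, while they remain in $U$. The value $|\eta|$ decreases at rate at least $c$ whenever it is nonzero, so $\eta$ reaches zero and stays there. Hence $\sigma\in\{1,\sigma_*\}$ a.e., and $\|p\|$ increases at a rate in $[c,1/c]$. Consider the initial conditions sufficiently close to $P$ with
\[
0<\eta<c^2(\pi-\|p\|).
\]
They form a nonempty open set with both angles below $\pi$. From each of them, the motion reaches a point $(p,q)\in U$ with $\eta=0$ and $\|p\|=\pi$. At this point $R_1\neq R_2$, since $\|q\|<\pi$.

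Every neighborhood of this point in $SO(3)^2$ contains an open set with coordinates near $(p,q)$ and $\eta<0$, on which the control is $(-\mathbf 1,\mathbf 1)$. It also contains an open set with coordinates near $(-p,q)$, on which the control is $(\mathbf 1,-\mathbf 1)$. So zero belongs to the Filippov set of the closed loop on $SO(3)^2$. The trajectory that stops there forever is a Filippov solution that never synchronizes. By Proposition \ref{p:existence} and Theorem \ref{th:main}, it is not a limit of sampled trajectories.
\end{example}

\section{Conclusion}\label{s:conclusion}

On a fixed connected undirected graph, the componentwise signum protocol does not need the condition \eqref{e:old}. As long as the two logarithms of a half-turn are not averaged, it brings every unsynchronized configuration to a common constant attitude within time $\pi n(6+\ln n)/\kappa$. We do not know whether the logarithmic factor can be removed. Directed graphs, measurement noise and torque inputs are also left open.

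\end{document}
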